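# Automatic inference for monotone nonlinear recursive functionals with many time periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing guarantee for recursive Riesz regression deteriorates exponentially in the number of time periods $T$, and it covers only linear recursions. We study bounded recursions that are monotone, nonexpansive, and either convex or smooth. Examples include treatment sequences, dynamic discrete choice, optimal treatment regimes, and sequential games. We assume that units are independent, that the Riesz representers are bounded, and that the regressions and representers belong to a known class with critical radius $\delta$. The class need not be convex or closed under the recursion. We construct a min–max estimator that is within order $\delta^2$ of the oracle debiased estimator, with a constant that does not depend on $T$. The constant is linear in the curvature of a convex recursion and exponential in the curvature of a general smooth one. Hard maxima add a margin term. For fixed overlap and curvature, Wald inference tolerates polynomially many periods. Lower bounds show that both forms of dependence on curvature are necessary, and that without monotonicity no estimator avoids a constant exponential in $T$.

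## 1 Introduction

The value of a dynamic program is computed by alternating a known formula with an unknown conditional expectation. Chernozhukov, Newey, Singh and Syrgkanis (2022), henceforth CNSS, call such a parameter a recursive functional. They show that it is debiased by a second recursion, which defines one Riesz representer per period.

For concreteness, consider a worker who chooses each month whether to enter training. We want her expected welfare under a new subsidy, and we must learn from data how her state evolves. The regression $f_t$ is her continuation value in month $t$. The Riesz representer $a_t$ reweights the observed states and choices to those she would reach under the subsidy. Ten years of monthly data give $T=120$.

The difficulty lies in estimating these functions. For linear formulas, Theorem 2 of CNSS bounds the error of the representers with a factor $\{C(\bar a\bar M)^2\}^T$, where $\bar a$ and $\bar M$ measure overlap. That bound is informative only when $T=O(\log n)$, and they leave growing $T$ open. For nonlinear formulas, their Appendix C proves orthogonality but gives no rates. The nonlinear problem is also circular. The representers depend on the regressions through the worker's choices, while a correct model for the regressions alone does not permit stable estimation (Foster et al., 2022).

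Our primary contribution is an estimator whose second-order remainder pays no factor for the length of the recursion. It fits all periods jointly and tests each candidate against every other. The remainder is proportional to $\bar a\delta^2$, where $\delta^2$ is at most the sum of the squared per-period critical radii, up to constants and logarithmic terms. With a separate sample of size $n$ per period and $N$ candidate sequences, $\delta^2$ is of order $\log N/n$ for every $T$.

Our secondary contribution is to show which properties of the formula govern the constant. Writing $\kappa$ for its curvature, the factor multiplying $\bar a\delta^2$ behaves as follows.

| Formula | Upper bound (Theorem 1) | Worst-case lower bound (Theorem 2) |
|---|---|---|
| Monotone and convex | $C(1+\kappa)$ | $c\kappa$, for $1\le\kappa\lesssim1/\delta$ |
| Monotone and smooth | $e^{C(1+\kappa)}$ | $ce^{\kappa/4}$, for large $\kappa$ |
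| Linear, not monotone | not covered | $c2^T$ |

### 1.1 Related work

The closest work concerns linear recursions in off-policy evaluation. Kallus and Uehara (2020) obtain efficient inference given first-stage rates. Uehara et al. (2021) derive such rates under completeness conditions, which require function classes to contain certain Bellman images. Van der Laan and Kallus (2025, 2026) remove completeness by working in geometries where the recursion contracts. They establish that a correct model for the representer stabilizes estimation, and we build on that insight. Their analysis concerns a fixed policy and convex classes, and their bounds grow with the effective horizon. Ren et al. (2021) give nearly horizon-free bounds for tabular models.

For optimal values, Chen and Jiang (2022) use correct models for the value function and the density ratio. They obtain first-order error bounds that are polynomial in the horizon. Zhan et al. (2022) learn policies under related assumptions. For debiased inference on optimal and soft-optimal values, see Luedtke and van der Laan (2016), van der Laan, Bibaut and Kallus (2025), and Lu et al. (2026). To our knowledge, no earlier work derives an oracle expansion for nonlinear recursions, with constants free of $T$, from correct specification of general classes alone.

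Several devices in the proof are borrowed. Pairwise tests appear in Baraud, Birgé and Sart (2017) and in Xie and Jiang (2021). Ollivier (2018) measures value error by its squared increments. Our use of convexity follows the uniqueness argument of Lasry and Lions (2007). The exponential transformations come from quadratic backward equations (Kobylanski, 2000). The last two tests imitate Bellman-function proofs of Carleson embedding (Nazarov, Treil and Volberg, 1999).

Section 2 defines the class of functionals. Section 3 gives the estimator and the main result. Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Examples of monotone recursion

We follow the notation of CNSS. Period $t$ has conditioning variables $H_t$, an expectation $E_t$, and a known formula $m_{t+1}$. We treat the state spaces $\mathcal H_1,\dots,\mathcal H_T$ as disjoint, so that one function $f$ collects all the regressions:
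$$
\theta_0=E_0\{m_1(V,f^*)\},\qquad f^*(H_t)=E_t\{m_{t+1}(V,f^*)\mid H_t\},\quad t=1,\dots,T. \tag{1}
$$

### 2.1 Core models

In these examples $H_t=(X_t,A_t)$ consists of a state and one of $k$ actions, and $m_{T+1}=Y\in[0,1]$.

**Example 1 (Treatment sequence).** The mean outcome under actions $j_1,\dots,j_T$ has $m_t(V,f)=f(X_t,j_t)$. A treatment effect is a difference of two such means.

**Example 2 (Dynamic discrete choice).** Take known utilities $0\le u_t\le1-\beta_t$, discount factors $\beta_t\in(0,1]$, and logit shocks of scale $\tau$. Expected welfare has
$$
m_t(V,f)=\tau\log\Big(\frac1k\sum_{j=1}^k\exp\big[\{u_t(X_t,j)+\beta_tf(X_t,j)\}/\tau\big]\Big).
$$

**Example 3 (Optimal treatment regime).** The best attainable mean outcome has $m_t(V,f)=\max_jf(X_t,j)$.

**Example 4 (Sequential zero-sum game).** With logit responses, one player applies the soft maximum of Example 2 and the other applies a soft minimum. The recursion is neither convex nor concave.

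### 2.2 Common structure: Derivatives are probabilities

In each example, the derivative of the formula is a nonnegative measure of mass at most one. This is what we mean by *monotone*. We assign the missing mass to an exit state $\dagger$.

Let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_T\cup\{\dagger\}$. A *value function* is a map $f:\mathcal H\to[0,1]$ with $f(\dagger)=1$. Write $K[U]$ for the integral of $U$ under $K$. For probability measures with densities $p,p'$, let $\chi(K,K')=\int(p-p')^2/(p+p')$, which is at most $2$.

**Definition 1 (Monotone recursive functional).** For every period, observation and value function, the formula satisfies $m(V,f)\in[-1,1]$ and comes with a known probability measure $K_f=K_f(V)$ on $\mathcal H$. One of the following holds for all formulas.

**(C) Convex.** For all value functions, $m(V,f')\ge m(V,f)+K_f[f'-f]$. Moreover, for some $\kappa\ge0$ and some period-specific $\omega(V)\in[0,2]$,
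$$
\chi(K_{f^*},K_{f'})\le\kappa\,(K_{f'}-K_{f^*})[f'-f^*]+\omega(V)\quad\text{for all }f'. \tag{2}
$$

**(S) Smooth.** We have $m(V,f)=M\{f(h_1),\dots,f(h_k)\}$, where $M$, $k$ and $h_1,\dots,h_k\in\mathcal H$ may depend on $V$. The function $M$ is twice continuously differentiable on $\mathbb R^k$. Its gradient $\pi(x)$ is a positive probability vector, which defines $K_f$, and
$$
|y^\top\nabla^2M(x)y|\le\kappa\operatorname{Var}_{\pi(x)}(y)\quad\text{for all }x,y. \tag{3}
$$

Example 1 satisfies (C) with $\kappa=\omega=0$. Soft maxima and soft minima satisfy (3) with $\kappa=1/\tau$. By the chain rule and the law of total variance, composition preserves (3), so Examples 2 and 4 satisfy (S). A convex formula satisfying (S) also satisfies (C) with $\omega=0$ (Lemma A.1), so Example 2 falls under both cases.

Example 3 satisfies (C) for any fixed tie-breaking rule. Let $\operatorname{gap}(V)$ be the difference between the two best actions under $f^*$. If $f'$ selects a different action, then $(K_{f'}-K_{f^*})[f'-f^*]\ge\operatorname{gap}(V)$. Hence (2) holds, for every $u>0$, with
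$$
\kappa=2/u,\qquad\omega=2\cdot1\{\operatorname{gap}(V)\le u\}. \tag{4}
$$

Definition 1 lets a formula refer to any period, including its own. It therefore also covers stationary infinite-horizon models.

**Sampling.** Units $V_i$ are independent. The average $\hat E_t$ runs over a fixed set $I_t$ of $n_t\ge n$ units whose period-$t$ variables have the law of $E_t$. Each unit belongs to at most $L\le T+1$ of these sets. Separate samples have $L=1$. A panel has $L=T+1$, with arbitrary dependence within a unit. For $h=(h_0,\dots,h_T)$, write
$$
\langle h\rangle=\sum_{t=0}^TE_t(h_t),\qquad\langle h\rangle_n=\sum_{t=0}^T\hat E_t(h_t).
$$
All functions, suprema and selections are assumed measurable.

A *candidate* $g=(a,f)$ consists of a value function and a map $a:\mathcal H\to[0,\bar a]$ with $a(\dagger)=1$, where $\bar a\ge1$. We let $H_0$ be a constant start state outside $\mathcal H$, at which every candidate has $a=1$ and $f=0$.

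**Assumption 1 (Existence and specification).** A known class $\mathcal G$ of candidates contains a pair $g^*=(a^*,f^*)$ that satisfies (1) and
$$
\langle a^*(H)\,U(H)\rangle=\langle a^*(H)\,K_{f^*}[U]\rangle \tag{5}
$$
for every bounded $U$ that vanishes at the start and exit states.

When each period leads to the next, (5) is the Riesz recursion in Assumption C.1 of CNSS. Overlap is needed only along the path generated by $f^*$.

## 3 Automatic and joint estimation

### 3.1 Intuition: Compare two candidates

Fix a period, an observation, and candidates $g=(a,f)$ and $g'=(a',f')$. A function without an argument is evaluated at the current state $H_t$. Inside an integral, $U^+$ is its value at the successor state and $dU=U^+-U$. Set
$$
\begin{gathered}
m=m(V,f),\qquad K=K_f,\qquad\rho=m-f,\qquad\Delta=f'-f,\\
s=\frac{a'-a}{a'+a},\qquad B=m'-m-K[\Delta^+],
\end{gathered}
$$
with $0/0=0$. A prime always means that $g$ and $g'$ have been exchanged, which also changes the signs of $s$ and $\Delta$. Both $s$ and $\Delta$ vanish at the start and exit states.

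The empirical orthogonal moment of CNSS is $\hat{\mathcal M}(g)=\langle a\rho\rangle_n$. Since $\rho'-\rho=K[d\Delta]+B$, we have
$$
a'\rho'-a\rho=aK[d\Delta]+(a'-a)\rho'+aB. \tag{6}
$$
Summed over periods, the first term on the right has mean zero if $g$ is true. The second has mean zero if $g'$ is true. We can therefore test both.

The noise in these tests depends on the increments of $\Delta$ along the path, and on $s$ weighted by the residuals. We collect such terms in an *energy*:
$$
\begin{gathered}
\nu=aK+a'K',\qquad q=K[(df)^2]+\rho^2,\qquad D=\nu[(d\Delta)^2]+a|B|+a'|B'|,\\
\mathcal E=D+\nu[(ds)^2]+(s^2+\Delta^2)(aq+a'q').
\end{gathered}
$$
The energy is symmetric in the two candidates and can be computed from data. We will add tests whose values bound the total energy, and whose variances are in turn bounded by it. The argument then closes without any induction over periods.

### 3.2 This work: Six tests

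Let $\lambda=1$ under (C) and $\lambda=\max(1,\kappa)$ under (S). Throughout, $c$ and $C$ are positive numerical constants, and $C_\lambda$ is a constant of size at most $e^{C\lambda}$. Put $F=e^{2\lambda f}$, $p_1(s)=s^3+s^2-s$ and $p_2(s)=s(1-s)^2$. The tests of $g$ against $g'$ are
$$
\begin{aligned}
Z_1&=aK[d\Delta],\\
Z_2&=(a'-a)\rho,\\
Z_3&=aK[d\cosh(2\lambda\Delta)]+2\lambda(a+a')\sinh(2\lambda\Delta)\rho,\\
Z_4&=aK[d\{(1+s)^2\}],\\
Z_5&=aK[d(\Delta^2F)]-2\lambda a\Delta^2F\rho+2\Delta(aF+a'F')\rho,\\
Z_6&=aK[d\{p_1(s)F+p_2(-s)F'\}]-2\lambda as^2F\rho.
\end{aligned}
$$
Each function under $d$ takes the same value at the start and exit states. Each coefficient of $\rho$ is a function of $H_t$ that vanishes at $t=0$. By (1) and (5),
$$
\langle Z_j(g^*,g')\rangle=0\quad\text{for every }j\text{ and }g'. \tag{7}
$$

**Lemma 1 (Self-bounding tests).** Under Definition 1, the following hold for any two candidates and any data set.

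1. Pointwise, $Z_j^2\le C_\lambda\bar a\,\mathcal E$ for every $j$.
2. If $|\langle Z_j\rangle_n|\le\vartheta$ and $|\langle Z_j'\rangle_n|\le\vartheta$ for every $j$, then
$$
|\hat{\mathcal M}(g')-\hat{\mathcal M}(g)|+\langle D\rangle_n\le C_\lambda\vartheta,\qquad
\langle\mathcal E\rangle_n\le C_\lambda\big\{\vartheta+\langle\min(a,a')\chi(K,K')\rangle_n\big\}.
$$

**Algorithm 1 (Joint debiased estimation).**

1. For $g\in\mathcal G$, let $R(g)$ be the smallest $r\ge0$ such that
$$|\langle Z_j(g,g')\rangle_n|\le r\langle\mathcal E(g,g')\rangle_n^{1/2}+r^2\quad\text{for all }j\text{ and all }g'\in\mathcal G.$$
2. Choose $\hat g\in\mathcal G$ with $R(\hat g)^2\le\inf_{\mathcal G}R^2+1/n$, and set $\hat\theta=\hat{\mathcal M}(\hat g)$.
3. Set $\hat\psi_i=\sum_{t:\,i\in I_t}n_t^{-1}\{(\hat a\hat\rho)_t(V_i)-\hat\theta\,1(t=0)\}$ and $\hat\sigma^2=\sum_i\hat\psi_i^2$.
4. Report the interval $\hat\theta\pm1.96\hat\sigma$.

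The algorithm uses no sample splitting. Under (C), it has no tuning parameter beyond $\mathcal G$.

### 3.3 Inference with many time periods

The functions $Z_j$, $\mathcal E$ and $a|B|$ are bounded by $b=\bar ae^{6\lambda}$. Let $\mathcal T$ consist of these eight functions divided by $b$, with $g=g^*$ and with $g'$ ranging over $\mathcal G$.

**Assumption 2 (Critical radius).** For some $\eta\in(0,1/2)$ and $\delta^2\ge L\log(e/\eta)/n$, with probability at least $1-\eta$,
$$
|\langle h\rangle_n-\langle h\rangle|\le\delta\langle h^2\rangle^{1/2}+\delta^2\quad\text{for all }h\in\mathcal T.
$$

For each period, let $\delta_t$ be a critical radius in the usual sense for $\{uh_t:h\in\mathcal T,\ u\in[0,1]\}$. That is, the Rademacher complexity of the members with $E_t$-norm at most $\delta_t$ is at most $\delta_t^2$.

**Lemma 2 (Sufficient conditions).** Assumption 2 holds with either of
$$
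\delta^2=C\,\frac{L\log(e|\mathcal G|/\eta)}{n},\qquad\qquad\delta^2=C\sum_{t=0}^T\Big\{\delta_t^2+\frac{\log(eT/\eta)}n\Big\}.
$$

Let $\bar\theta=\hat{\mathcal M}(g^*)$ be the oracle estimator, which knows all the regressions and representers. Let $\sigma_n^2$ be its variance.

**Theorem 1 (Oracle expansion).** Consider Definition 1, and suppose Assumptions 1 and 2 hold. Then $\bar\theta$ is unbiased and $\sigma_n^2\le C_\lambda\bar aL/n$. With probability at least $1-2\eta$,
$$
|\hat\theta-\bar\theta|\le\Lambda:=
\begin{cases}
C\big\{(1+\kappa)\bar a\delta^2+\delta\sqrt{\bar a\Omega}\big\}&\text{under (C), where }\Omega=\langle a^*\omega\rangle,\\[2pt]
e^{C(1+\kappa)}\,\bar a\delta^2&\text{under (S).}
\end{cases}
$$
On the same event, $\langle a^*|B(g^*,\hat g)|\rangle\le\Lambda$. The constant $C$ is numerical; in particular it does not depend on $T$.

**Corollary 1 (Inference).** Consider a sequence of problems satisfying the conditions of Theorem 1, in which $T$ and every other quantity may change. If $\eta\to0$ and $\Lambda/\sigma_n\to0$, then $\hat\sigma/\sigma_n\to1$ in probability and $(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.

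Thus $\hat\theta$ is efficient whenever the oracle is. We record three applications.

*Neural networks.* Take Examples 1, 2 or 4, with $k$, $\kappa$ and $\bar a$ fixed and $\sigma_n\ge cn^{-1/2}$. Suppose each period's classes have pseudo-dimension at most $W$. At each state $s$ is a nondecreasing transformation of $a'$, so the same bound applies to the class of functions $s$. The members of $\mathcal T$ are Lipschitz in boundedly many values of $(a',s,f')$. The usual covering argument then gives $\delta_t^2=O(W\log n/n)$. Inference from a panel is therefore valid when $TW\log n=o(n^{1/2})$.

*Choice probabilities.* In Example 2, $B/\tau$ is the Kullback–Leibler divergence from the true choice probabilities to the estimated ones. Its expected sum along the agent's entire path is at most $\Lambda/\tau$.

*Optimal regimes.* In Example 3, $\langle a^*1\{\operatorname{gap}\le u\}\rangle$ is the expected number of decisions along the optimal path with a gap of at most $u$. Suppose it is at most $Gu^\alpha$ for all $u>0$. Taking $u=(\bar a\delta^2/G)^{1/(2+\alpha)}$ in (4) gives
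$$
\Lambda\le C\big\{\bar a\delta^2+G^{1/(2+\alpha)}(\bar a\delta^2)^{(1+\alpha)/(2+\alpha)}\big\}.
$$
The algorithm does not need to know $G$ or $\alpha$.

## 4 Sharpness

We say that a model *forces error* $x$ if every estimator errs by at least $x$, with probability at least $1/3$, under some law in the model. Each model below has independent samples of size $n$ for each period.

**Theorem 2 (Lower bounds).**

**(a) Convex formulas.** Let $T\ge1$, $N\ge16T^2$, $\tau\ge0$ and $\gamma\in(0,1]$. Suppose $\delta_*^2:=T\log N/(2n)\le\gamma/4$. There is a model satisfying Assumption 1, with $\bar a=2$ and $N+1$ candidates per period, that forces error
$$c\min\{\delta_*^2/\tau,\ \delta_*\sqrt\gamma\}.$$
For $\tau>0$, it satisfies (C) with $\kappa=1/\tau$ and $\Omega=0$. For $\tau=0$, it satisfies (C) with $\kappa=0$ and $\Omega\le\gamma$.

**(b) Smooth formulas.** Let $\kappa\ge4$ and $n\le e^{\kappa/4}/3$. There is a model satisfying (S) and Assumption 1, with $T=1$, $\bar a=2$ and $|\mathcal G|=2$, that forces error $1/8$.

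**(c) Formulas that are not monotone.** Let $N\ge16$ and $\log N<4n$. There is a linear recursive functional with $2^T\asymp(n/\log N)^{1/2}$ whose model forces error $(\log N/n)^{1/2}/16$. It has $a_t\in[0,2]$, $f_t\in[0,1]$, mean square continuity constant $\bar M=2$, and a correctly specified class of $N+1$ sequences.

In (a), Lemma 2 gives $\delta\asymp\delta_*$ for fixed $\eta$. Taking $\gamma=1$ and $\delta_*\le\tau\le1$ matches the term $(1+\kappa)\delta^2$. Taking $\tau=0$ matches the term $\delta\sqrt\Omega$. Both statements hold for every $T$, so the sum over periods in Lemma 2 is necessary.

In (b), $\delta^2\asymp1/n$. At the largest permitted $n$, the constant in Theorem 1 must be at least $ce^{\kappa/4}$ for large $\kappa$.

In (c), $\delta^2\asymp\log N/n$, and the forced error is of order $\delta\asymp2^T\delta^2$. For instance, let $\log N\asymp n^{1/4}$. Then $T=O(\log n)$ and $T\delta^2=o(n^{-1/2})$, yet no estimator converges faster than $n^{-3/8}$. The fixed-$T$ theory of CNSS therefore does not extend to growing $T$ over their whole class.

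## 5 Discussion: The role of monotonicity

For the recursions of Definition 1, the number of periods affects the remainder only through complexity, overlap, curvature and near-ties. These quantities can themselves grow with $T$ in a given application. For example, $\kappa$ compares the range of lifetime utility with the scale of one period's shocks, and in a stationary model $\bar a$ includes the expected lifetime.

The result has four limitations. Algorithm 1 is a joint min–max problem, and we make no claim about its computational cost. Like CNSS, we assume exact specification. The bound uses the joint complexity of the regressions and representers, so it does not trade one against the other as a product rate does. Finally, our target is the value of the recursion, and we do not treat implicitly defined structural parameters.

## Appendix A: Proofs for Section 3

### A.1 Properties of the formulas

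**Lemma A.1.** Under (S), for any two value functions,
$$
K[e^{\pm\lambda\Delta^+}]\ge e^{\pm\lambda(m'-m)},\qquad\chi(K,K')\le e^{2\kappa}K[(d\Delta)^2]. \tag{8}
$$
If $M$ is also convex, then $\chi(K,K')\le(\kappa/2)(K'-K)[\Delta^+]$.

*Proof.* Let $x$ and $x'$ be the vectors of successor values, and let $y=x'-x$.

1. For $\ell=\pm\lambda$, define $x(u)=\ell^{-1}\log\{(1-u)e^{\ell x}+ue^{\ell x'}\}$ coordinatewise, so that $\ddot x=-\ell\dot x^2$. The function $\Phi(u)=\exp[\ell M\{x(u)\}]$ satisfies
$$
\ddot\Phi=\Phi\,\{\ell\,\dot x^\top\nabla^2M\,\dot x-\ell^2\operatorname{Var}_\pi(\dot x)\}\le0
$$
by (3) and $\lambda\ge\kappa$. Hence $\Phi(1)\le\Phi(0)+\dot\Phi(0)=\Phi(0)K[e^{\ell\Delta^+}]$. This is the first claim.

2. Let $\pi_u=\pi(x+uy)$ and $z=\dot\pi_u/\pi_u$, which has mean zero under $\pi_u$. Then $\pi_u[z^2]=y^\top\nabla^2M\,z$. Polarization of (3) gives $\pi_u[z^2]\le\kappa^2\operatorname{Var}_{\pi_u}(y)$.

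   The curve $\sqrt{\pi_u}$ has Euclidean speed $\pi_u[z^2]^{1/2}/2$. Put $h(u)=\|\sqrt{\pi_u}-\sqrt{\pi_0}\|$ and $A^2=K[(d\Delta)^2]$. Since $|d\Delta|\le2$, we have $\operatorname{Var}_{\pi_u}(y)^{1/2}\le A+2h(u)$. Thus $h(u)\le(\kappa/2)\int_0^u(A+2h)$, and Grönwall's inequality gives $h(1)\le e^\kappa A/2$. Finally, $\chi(K,K')\le\chi(\pi_0,\pi_1)\le2h(1)^2$.

3. If $M$ is convex, Cauchy–Schwarz for the form $\nabla^2M$ and (3) give $\pi_u[z^2]\le\kappa\,y^\top\nabla^2M\,y$. Integrating over $u$ yields $h(1)^2\le(\kappa/4)(\pi_1-\pi_0)^\top y$. ∎

**Lemma A.2.** Under (C) or (S), every candidate satisfies
$$
K[dF]-2\lambda F\rho\ge\tfrac12e^{-2\lambda}q. \tag{9}
$$

*Proof.* We first show that $K[e^{\lambda f^+}]\ge e^{\lambda m}$. Compare $f$ with $f'\equiv1$, for which $m'\le1$. Under (C), the subgradient inequality gives $K[f^+]\ge m$, and Jensen's inequality applies. Under (S), use the first part of (8) with the negative sign.

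Next, for a constant $x\ge0$,
$$
K[X]\ge x\quad\text{implies}\quad K[X^2]-x^2\ge K[(X-x)^2]. \tag{10}
$$
Since $m\ge-1$ and $\lambda\ge1$, it follows that $K[F^+]-e^{2\lambda m}\ge e^{-2\lambda}K[(f^+-m)^2]$. Taylor's theorem gives $e^{2\lambda m}-F-2\lambda F\rho\ge2e^{-2\lambda}\rho^2$. Add these inequalities and use $q\le2K[(f^+-m)^2]+3\rho^2$. ∎

### A.2 Proof of Lemma 1

Write $S_j=Z_j+Z_j'$, so that $|\langle S_j\rangle_n|\le2\vartheta$ in part 2. Steps 1–5 are pointwise. The multiplier of each $S_j$ is the same for all observations, so the inequalities can be summed.

**1. The energy bounds the tests.** Each function $U$ appearing under $d$ is a smooth function of $(s,\Delta,f)\in[-1,1]^2\times[0,1]$. Its first two derivatives are bounded by $C_\lambda$, and it is constant on $\{s=\Delta=0\}$. Hence $|\partial U/\partial f|\le C_\lambda(|s|+|\Delta|)$. Changing $f$ first and then $(s,\Delta)$ gives
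$$
|dU|\le C_\lambda\{(|s|+|\Delta|)|df|+|ds|+|d\Delta|\}.
$$
By Jensen's inequality, $(aK[dU])^2\le\bar a\,aK[(dU)^2]\le C_\lambda\bar a\mathcal E$.

Each term containing $\rho$ is at most $C_\lambda(a+a')(|s|+|\Delta|)|\rho|$ in absolute value. We have $a\rho^2\le aq$. Also $\rho=\rho'-K'[d\Delta]+B'$ and $|B'|\le3$, so $a'\rho^2\le C(a'q'+D)$. The squares of these terms are therefore at most $C_\lambda\bar a\mathcal E$. This proves part 1.

**2. The first three tests bound $D$.** Equation (6) reads $a'\rho'-a\rho=Z_1-Z_2'+aB$. Adding its exchanged version gives
$$
aB+a'B'=S_2-S_1. \tag{11}
$$
Let $\Gamma(x)=\cosh(2\lambda x)$, so that $\ddot\Gamma\ge4$. Then $S_3=aQ+a'Q'$, where
$$
Q=K[d\Gamma(\Delta)]-\dot\Gamma(\Delta)(\rho'-\rho).
$$

Under (C), $B$ and $B'$ are nonnegative and $\lambda=1$. Substituting $\rho'-\rho=K[d\Delta]+B$ gives $Q\ge2K[(d\Delta)^2]-8B$. With (11), we obtain $D\le S_3/2+5(S_2-S_1)$.

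Under (S), let $\mu=m'-m\in[-1,1]$, so that $\rho'-\rho=\mu-\Delta$. Apply (10) to both signs in (8), and then use the inequality of arithmetic and geometric means:
$$
K[\Gamma(\Delta^+)]-\Gamma(\mu)\ge\tfrac12\sum_\pm K\big[(e^{\pm\lambda\Delta^+}-e^{\pm\lambda\mu})^2\big]\ge K\big[4\sinh^2\{\lambda(\Delta^+-\mu)/2\}\big].
$$
Adding the Taylor bound $\Gamma(\mu)-\Gamma(\Delta)-\dot\Gamma(\Delta)(\mu-\Delta)\ge(\mu-\Delta)^2$ gives
$$
Q\ge K[(\Delta^+-\mu)^2]+(\mu-\Delta)^2\ge\tfrac12K[(d\Delta)^2].
$$
Moreover, (8) implies
$$
0\le K[e^{\pm\lambda(\Delta^+-\mu)}-1]\le\mp\lambda B+C_\lambda K[(\Delta^+-\mu)^2].
$$
Hence $|B|\le C_\lambda Q$, and so $D\le C_\lambda S_3$.

**3. The fourth test bounds the increments of $s$.** Define a function $\bar s$ of the successor state, with values in $[-1,1]$, by
$$
aK=\tfrac12(1-\bar s)\nu,\qquad a'K'=\tfrac12(1+\bar s)\nu.
$$
Then $\nu[\bar s-s]=0$. Put $J=\nu[(\bar s-s)^2]$. If $aa'=0$, then $J=0$. Otherwise, with densities $p,p'$ for $K,K'$,
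$$
\bar s-s=\frac{2aa'(p'-p)}{(a+a')(ap+a'p')}.
$$
Since $aa'/(a+a')\le\min(a,a')$, in either case
$$
J\le4\min(a,a')\chi(K,K'). \tag{12}
$$
Expanding the squares in $Z_4$ and $Z_4'$ gives
$$
S_4=\nu[1-2\bar ss^++(s^+)^2]-(a+a')(1-s^2)=\nu[(s^+-\bar s)^2]-J. \tag{13}
$$
Therefore $\nu[(ds)^2]\le2S_4+4J$.

**4. The fifth test bounds the terms weighted by $\Delta^2$.** We have $S_5=aP+a'P'$, where
$$
\begin{aligned}
P&=K[d(\Delta^2F)]-2\lambda\Delta^2F\rho-2\Delta F(\rho'-\rho)\\
&=\Delta^2\{K[dF]-2\lambda F\rho\}+K[F^+(d\Delta)^2]+2\Delta K[dF\,d\Delta]-2\Delta FB.
\end{aligned}
$$
By (9), the first term is at least $\frac12e^{-2\lambda}\Delta^2q$. The second is nonnegative. Since $|dF|\le C_\lambda|df|$, the third is at least $-\frac14e^{-2\lambda}\Delta^2q-C_\lambda K[(d\Delta)^2]$. The fourth is at least $-C_\lambda|B|$. Thus
$$
\Delta^2(aq+a'q')\le4e^{2\lambda}S_5+C_\lambda D.
$$

**5. The sixth test bounds the terms weighted by $s^2$.** We have $S_6=A+A'$, where now
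$$
A=aK[d\{p_1(s)F\}]+a'K'[d\{p_2(s)F\}]-2\lambda as^2F\rho.
$$
Direct expansion verifies the identity
$$
(1-y)p_1(x)+(1+y)p_2(x)=(1-y)y^2-(x-y)^2(1-y-2x).
$$
Apply it at $(x,y)=(s^+,\bar s)$ and at $(x,y)=(s,s)$ to get
$$
A\ge a\{K[\bar s^2F^+]-s^2F-2\lambda s^2F\rho\}-C_\lambda\nu[(s^+-\bar s)^2].
$$
Now decompose
$$
\bar s^2F^+-s^2F=s^2dF+(\bar s-s)^2F^++2s(\bar s-s)dF+2sF(\bar s-s).
$$
Integrate against $aK$ and subtract $2\lambda as^2F\rho$. As in Step 4, the first three terms contribute at least $\frac14e^{-2\lambda}as^2q-C_\lambda J$. For the last term,
$$
aK[\bar s-s]=\tfrac12\nu[(1-\bar s)(\bar s-s)]=-J/2.
$$
Using (13), we conclude that
$$
s^2(aq+a'q')\le4e^{2\lambda}S_6+C_\lambda(S_4+2J).
$$

**6. Summation.** Step 2 gives $\langle D\rangle_n\le C_\lambda\vartheta$. By (6), $|\hat{\mathcal M}(g')-\hat{\mathcal M}(g)|\le2\vartheta+\langle D\rangle_n$. Steps 3–5 give $\langle\mathcal E\rangle_n\le C_\lambda(\vartheta+\langle J\rangle_n)$, and (12) completes the proof. ∎

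### A.3 Proof of Lemma 2

Fix $h$ with $|h_t|\le1$. Then $\langle h\rangle_n-\langle h\rangle$ is a sum of independent centered variables, one per unit, each bounded by $2L/n$. By Cauchy–Schwarz within units, its variance is at most $(L/n)\langle h^2\rangle$. Bernstein's inequality and a union bound over $8|\mathcal G|$ functions give the first radius.

For the second, we use the standard localized concentration inequality (Foster and Syrgkanis, 2023, Lemma 14; CNSS, Lemma B.1). Take a star-shaped class, bounded by one, with critical radius $\delta_t$. With probability at least $1-\eta'$, every member satisfies
$$
|(\hat E_t-E_t)h_t|\le C\{\tilde\delta_t(E_th_t^2)^{1/2}+\tilde\delta_t^2\},\qquad\tilde\delta_t=\delta_t+\{\log(e/\eta')/n_t\}^{1/2}.
$$
Take $\eta'=\eta/(T+1)$, sum over $t$, and apply Cauchy–Schwarz. The required lower bound on $\delta^2$ holds because $L\le T+1$. ∎

### A.4 Proof of Theorem 1

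**1. The oracle.** Unbiasedness follows from (1). Apply (5) to the function equal to $F^*-e^{2\lambda}$ on $\mathcal H$ and to zero at the start state. This gives $\langle a^*K_{f^*}[dF^*]\rangle=e^{2\lambda}-1$. By (1), $\langle a^*F^*\rho^*\rangle=\theta_0\in[-1,1]$. Then (9) yields $\langle a^*(\rho^*)^2\rangle\le C_\lambda$, so
$$
\sigma_n^2\le(L/n)\langle(a^*\rho^*)^2\rangle\le C_\lambda\bar aL/n.
$$

**2. The truth passes the tests.** Work on the event of Assumption 2. Nonnegative $h\in\mathcal T$ satisfy $h^2\le h$, and hence
$$
\langle h\rangle\le2\langle h\rangle_n+3\delta^2. \tag{14}
$$
By (7), part 1 of Lemma 1, and (14) applied to $\mathcal E/b$, every $g'\in\mathcal G$ satisfies
$$
|\langle Z_j(g^*,g')\rangle_n|\le\delta\{C_\lambda\bar a\langle\mathcal E\rangle\}^{1/2}+b\delta^2\le C_\lambda\big\{\sqrt{\bar a}\,\delta\langle\mathcal E\rangle_n^{1/2}+\bar a\delta^2\big\}.
$$
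Since $\delta^2\ge1/n$, both $R(g^*)$ and $R(\hat g)$ are at most $r=C_\lambda\sqrt{\bar a}\,\delta$.

**3. Solve for the energy.** Take $(g,g')=(g^*,\hat g)$ and write $\mathsf E=\langle\mathcal E\rangle_n$. Part 2 of Lemma 1 applies with $\vartheta=r\sqrt{\mathsf E}+r^2$.

Under (S), inequality (8) gives $\min(a,a')\chi\le C_\lambda D$. Thus $\mathsf E\le C_\lambda(r\sqrt{\mathsf E}+r^2)$. Both $\mathsf E$ and $\vartheta$ are therefore at most $C_\lambda r^2$.

Under (C), we have $(K'-K)[\Delta^+]=B+B'$, so (2) gives $\min(a,a')\chi\le\kappa D+a^*\omega$. Bernstein's inequality, applied as in Section A.3, gives $\langle a^*\omega\rangle_n\le2\Omega+C\bar a\delta^2$ outside a further event of probability $\eta$. Consequently,
$$
\mathsf E\le C\{(1+\kappa)(r\sqrt{\mathsf E}+r^2)+\Omega\}.
$$
It follows that $\mathsf E\le C\{(1+\kappa)^2r^2+\Omega\}$ and $\vartheta\le C\{(1+\kappa)r^2+r\sqrt\Omega\}$.

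**4. Conclusion.** Lemma 1 gives $|\hat\theta-\bar\theta|+\langle a^*|B|\rangle_n\le C_\lambda\vartheta$. Inequality (14) transfers the second bound to the population. Both claims follow once the constant in $\Lambda$ is large enough. ∎

### A.5 Proof of Corollary 1

Define $\psi_i$ like $\hat\psi_i$, using $g^*$ and $\theta_0$. These variables are independent and centered, and they sum to $\bar\theta-\theta_0$. They satisfy $|\psi_i|\le2\bar aL/n\le2\Lambda=o(\sigma_n)$. Lindeberg's theorem and Theorem 1 give $(\hat\theta-\theta_0)/\sigma_n\rightsquigarrow\mathcal N(0,1)$. Chebyshev's inequality gives $\sum_i\psi_i^2/\sigma_n^2\to1$ in probability.

By (6) and part 1 of Lemma 1, $(\hat a\hat\rho-a^*\rho^*)^2\le C_\lambda\bar a\mathcal E$. With the constant in $\Lambda$ large enough, Step 3 of Section A.4 gives $C_\lambda\bar a\delta^2\mathsf E\le\Lambda^2$. By Cauchy–Schwarz within units and $L/n\le\delta^2$, with probability tending to one,
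$$
\sum_i(\hat\psi_i-\psi_i)^2\le2\Lambda^2+2(L/n)(\hat\theta-\theta_0)^2.
$$
Also $\sigma_n^2\le\Lambda=o(\sigma_n)$, so $\sigma_n\to0$ and $L/n\le\Lambda\to0$. The display is therefore $o_p(\sigma_n^2)$, and $\hat\sigma/\sigma_n\to1$ in probability. ∎

## Appendix B: Proof of Theorem 2

Each part compares one law with a mixture of laws that share a common value of $\theta_0$. If the two sample distributions are within $1/3$ in total variation, Le Cam's two-point argument forces an error of half the difference in $\theta_0$. We also use the bound $\mathrm{TV}\le\frac12(E\mathcal L^2-1)^{1/2}$, where $\mathcal L$ is the likelihood ratio.

**(a)** Put $\xi=\gamma/(2T)$. In period $t$, the state is a waiting state with probability $1-\xi$. Otherwise it is $(X,A)$, uniform on $\{-1,1\}^N\times\{0,1\}$.

At $(X,A)$, the unit exits with a Bernoulli payoff of mean $\frac12+\varepsilon AX_{j_t}$. The start state and the waiting states with $t<T$ lead to the next waiting state with probability $1-\xi$. Otherwise they lead to a fresh uniform $X$ and a logit choice of $A$ at scale $\tau$, read as a hard maximum when $\tau=0$. The last waiting state pays zero.

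The expected value of a choice is
$$
v(\varepsilon)=\tfrac12+\tau\log\cosh\{\varepsilon/(2\tau)\},
$$
read as $(1+\varepsilon)/2$ when $\tau=0$. At the waiting state,
$$f^*=\{1-(1-\xi)^{T-t}\}v(\varepsilon),\qquad a^*=(1-\xi)^{t-1}.$$
At $(X,A)$, the regression is $\frac12+\varepsilon AX_{j_t}$, and $a^*$ is $2(1-\xi)^{t-1}$ times the choice probability. The target is $\theta_0=\{1-(1-\xi)^T\}v(\varepsilon)$. When $\tau=0$, take $\omega=2$ at observations containing a choice and $\omega=0$ elsewhere. Then $\Omega\le2T\xi=\gamma$.

Compare $\varepsilon=0$ with $\varepsilon=\delta_*/\sqrt\gamma\le1/2$, where $j_1,\dots,j_T$ are independent and uniform. Each period has $N+1$ candidates. For one observation, the likelihood ratios for indices $j$ and $j'$ have inner product $1+2\xi\varepsilon^21(j=j')$, and $2\xi\varepsilon^2=\log N/(2n)$. Therefore
$$
E\mathcal L^2\le(1+N^{-1/2})^T\le e^{1/4},
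$$
and $\mathrm{TV}<1/3$. Since $1-(1-\xi)^T\ge\gamma/3$, the targets differ by at least
$$
c\gamma\min(\varepsilon^2/\tau,\varepsilon)=c\min(\delta_*^2/\tau,\delta_*\sqrt\gamma).
$$

**(b)** Define $\operatorname{smax}(x,y)=\kappa^{-1}\log\{(e^{\kappa x}+e^{\kappa y})/2\}$ and $\operatorname{smin}(x,y)=-\operatorname{smax}(-x,-y)$. Let $H_1$ be Bernoulli with mean $e^{-\kappa/4}$, and let $Y=yH_1$ for an unknown $y\in\{0,1\}$. Take
$$
m_1(V,f)=\operatorname{smin}\big[f(\dagger)-\tfrac14,\ \operatorname{smax}\{f(\dagger)-\tfrac34,\ f(1)\}\big].
$$
This formula satisfies (S) by composition.

When $y=0$, the inner derivative with respect to $f(1)$ is at most $e^{-\kappa/4}$. When $y=1$, the inner value is at least $1-\kappa^{-1}\log2$, so the outer derivative is at most $2e^{-\kappa/4}$. In both cases $a^*(1)\le2$ and $a^*(0)=0$.

The target is at most $\frac14+\kappa^{-1}\log2$ when $y=0$, and at least $\frac34$ when $y=1$. These values differ by more than $1/4$. The two samples agree unless some unit has $H_1=1$, so $\mathrm{TV}\le ne^{-\kappa/4}\le1/3$.

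**(c)** Let $T$ be the smallest integer for which $\varepsilon=2^{1-T}$ satisfies $\varepsilon^2\le\log N/(4n)$. Then $T\ge2$ and $\varepsilon^2>\log N/(16n)$. In periods $1,\dots,T$, let $H_t=X$ be uniform on $\{-1,1\}^N$. Take
$$
m_1(V,f_1)=f_1(X_0),\qquad m_t(V,f_t)=\tfrac32f_t(X)-\tfrac12f_t(-X)\quad(2\le t\le T).
$$
The second formula is self-adjoint, preserves constants, and doubles odd functions.

Under alternative $j$, let $X_0$ have density $1+\varepsilon x_j$ relative to the uniform law. Let $Y$ be Bernoulli with mean $(1+\varepsilon X_j)/2$. Every formula has mean square continuity constant at most $2$, and
$$
a_t=1+2^{t-1}\varepsilon x_j\in[0,2],\qquad f_t=\tfrac12(1+2^{T-t}\varepsilon x_j)\in[0,1],\qquad\theta_0=\tfrac12(1+\varepsilon).
$$
Under the null, $X_0$ is uniform and $Y$ is a fair coin, so $a_t=1$ and $f_t=\theta_0=1/2$.

Only the first and last samples depend on the hypothesis. For uniform $j$,
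$$
E\mathcal L^2-1\le N^{-1}(1+\varepsilon^2)^{2n}\le N^{-1/2}\le1/4.
$$
Hence $\mathrm{TV}\le1/4$, and the model forces error $\varepsilon/4\ge(\log N/n)^{1/2}/16$. ∎
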